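# A derivative-free random line search can fail almost surely, or be slower than pure random search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random line-search algorithm of Diniz-Ehrhardt, Martínez and Raydan draws a vector $d$, chooses between $d$ and $-d$ from the function values at unit step, and backtracks with a tolerant nonmonotone test. We show that this choice of sign destroys the convergence guarantee of the line search. We work in dimension $n\ge2$, with any memory, a constant forcing parameter and nonincreasing summable tolerances.

If the directions are uniform on a sphere or a spherical shell, the iterates almost surely stay away from the minimizer of an explicit analytic, strongly convex function, from every other initial point. If they are uniform in a ball or a cube, reaching gradient norm $\varepsilon$ takes $\Omega(\varepsilon^{-(n+2)/2})$ expected iterations on that function, and $\Omega(\varepsilon^{-(n+2)})$ on a strongly convex function with Lipschitz gradient. Pure random search needs only $O(\varepsilon^{-n})$ samples. Both exponents are exact, in probability, for memory one and rapidly decreasing tolerances.

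On the other hand, for $n\ge3$ the gradients tend to zero almost surely for almost every perturbation, in a finite-dimensional family, of any coercive $C^1$ function. This is false for $n=2$.

**Keywords:** derivative-free methods, nonmonotone line search, random directions, counterexamples, lower complexity bounds.

## 1 Introduction

We study the worst-case behavior of a random search method for the problem

$$\text{Minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $n\ge 2$, $f$ is continuously differentiable and only values of $f$ may be used.

Diniz-Ehrhardt, Martínez and Raydan [4] introduced a line search that joins the maximum rule of Grippo, Lampariello and Lucidi [8] to the summable tolerance of Li and Fukushima [12]. It terminates along any direction, even one of ascent. Their Theorem 2 gives $\inf_k\|\nabla f(x_k)\|=0$ almost surely on a bounded level set, provided that the directions are independent and each is a sufficient descent direction with a fixed positive probability.

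The first application of this theory is a random line-search method [4, Algorithm 3]. It draws a vector $d$, fits a parabola to $f(x_k-d)$, $f(x_k)$, $f(x_k+d)$, and backtracks on the side that the parabola prefers. We show that the theorem does not extend to this method, and we determine what survives. Under the assumptions of Section 2, the results are as follows.

- Suppose that the lengths of the directions are bounded away from zero, as [4] prescribes. Then the method fails with probability 1, from every nonoptimal initial point, on an analytic strongly convex function whose condition number is as close to 1 as we wish (Section 3).
- Suppose that the directions are uniform in a cube or a ball. Then the worst-case number of iterations on strongly convex functions with Lipschitz gradient is at least of order $\varepsilon^{-(n+2)}$. This is worse than the pure random search used as a benchmark in [4, Section 2.1]. For memory one we find the exact exponent, including its dependence on the decay of the tolerances (Section 4).
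- For $n\ge3$ the gradients tend to zero for almost every coercive function, in the sense of Theorem 4. For $n=2$, unit directions and memory one, failure persists on an open set of functions (Section 5).

Other random direction methods do well on such problems. Random Pursuit [14] and probabilistic direct search [7], [6, Theorem 2.4], suitably tuned, need $O(\log(1/\varepsilon))$ iterations on strongly convex functions. The three points method [2] also compares opposite points, but it does so at the step that it actually takes. Ding, Tran and Vicente [3] prove $O(\varepsilon^{-2})$ bounds for nonmonotone direct search, and observe that complexity results for the line search of [4] are lacking.

The closest negative result that we know is due to Huang and Zhang [9]. They prove that probabilistic direct search fails with positive probability on convex functions when it polls too few directions for its step-size factors. That failure comes from a collapse of the step size and is cured by changing the parameters. Ours has probability 1 and occurs for all parameter values, although the step size is reset at every iteration.

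It is well known that differences taken over a fixed interval are biased, and the usual guarantees for them have an error floor [1, 13]. Bias alone does not settle our question, because the line search tests the true objective. Indeed, Theorem 4 shows that typically there is no floor.

**Notation**

We write $g=\nabla f$ and $t_\pm=\max\{\pm t,0\}$. The norm is Euclidean, $e$ is the first coordinate vector, $[d]_1=\langle e,d\rangle$, and $\sigma$ is the uniform probability on the unit sphere. The symbols $P_k$ and $E_k$ denote conditioning on everything that precedes the random draw of iteration $k$. The letters $c,C$ stand for positive constants that may change from line to line. They may depend on $n$, $f$, $x_0$, the law of the directions and the parameters, but not on $k$, $\varepsilon$ or the run. The martingale facts that we use are in [5].

## 2 The random line-search algorithm and two test functions

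Let $M\ge1$ be an integer, and let $\beta>0$, $0<\tau\le\tau'<1$ and $c_{max}\ge1$. Assume that

$$\eta_0\ge\eta_1\ge\dots>0,\qquad \eta=\sum_k\eta_k<\infty .$$

The random search experiments in [4] use $\beta=1$, with $\eta_k=1.1^{-k}$ or $\eta_k$ proportional to $k^{-1.1}$.

The random vectors $\xi_0,\xi_1,\dots$ are independent and identically distributed. We assume that their law has a bounded density with respect to a rotation invariant probability $\mu$ on $\{0<\|d\|\le\Delta\}$. We also assume that this density is bounded away from zero on a set $\{\rho_1\le\|d\|\le\rho_2\}$ of positive $\mu$-measure, where $\rho_1>0$. The uniform laws on spheres, shells, balls and cubes centered at the origin all qualify. Within an iteration we write $\xi_k=\rho u$, with $\rho=\|\xi_k\|$. For every Borel subset $U$ of the unit sphere,

$$P_k(\rho\ge\rho_1,\ u\in U)\ge c\,\sigma(U). \tag{2}$$

Let $\bar f_k$ be the largest of the values $f(x_j)$ with $\max\{0,k-M+1\}\le j\le k$.

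**Algorithm 1.** (Random line search)

**Step 1.** Draw $\xi_k$.

**Step 2.** *Unit step.* If $f(x_k+d)\le f(x_k)+\eta_k-\beta$ for some $d\in\{\xi_k,-\xi_k\}$, set $d_k=d$ and $\alpha_k=1$. Take $x_{k+1}=x_k+td_k$ with $1\le t\le c_{max}$ and $f(x_{k+1})\le f(x_k+d_k)$, and end the iteration.

**Step 3.** *Choice of sign.* Choose $d_k\in\{\xi_k,-\xi_k\}$ with

$$f(x_k+d_k)\le f(x_k-d_k), \tag{3}$$

and choose $\alpha\in[\tau,1]$.

**Step 4.** *Backtracking.* As long as

$$f(x_k+\alpha d_k)\le\bar f_k+\eta_k-\beta\alpha^2 \tag{4}$$

fails, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$. Then set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$.

The free choices may follow any measurable rule that does not look at future draws. Algorithm 3 of [4] with $\beta_k\equiv\beta$ is an instance, with $\tau=\min\{\tau_{min},1/2\}$ and $\tau'=\tau_{max}$. Indeed, the minimizer of its parabola lies on the side of the smaller end value, and its fallback rule is (3) itself.

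Every iteration satisfies

$$f(x_{k+1})\le\bar f_k+\eta_k-\beta\alpha_k^2 . \tag{5}$$

Hence $\Phi_k=\bar f_k+\sum_{j\ge k}\eta_j$ is nonincreasing, and $f(x_k)\le f(x_0)+\eta$. The next proposition adapts the classical argument of [8].

**Proposition 1.** *If $f$ is coercive, then $f(x_k)$ converges and $\alpha_k\to0$ on every run.*

*Proof.* The iterates are bounded and $\Phi_k$ converges, so $\bar f_k$ has a limit $F$. Suppose that $f(x_{i_k})\to F$ for some indices $i_k\to\infty$. By (5), $\alpha_{i_k-1}\to0$. Then $x_{i_k}-x_{i_k-1}\to0$, and uniform continuity gives $f(x_{i_k-1})\to F$.

Start with $i_k\in\{k+1,\dots,k+M\}$ such that $f(x_{i_k})=\bar f_{k+M}$, and repeat this argument $M$ times. We get $f(x_k)\to F$, and (5) gives $\alpha_k\to0$. □

Define the slope and the slack by

$$s_k=\langle g(x_k),d_k\rangle,\qquad \delta_k=\bar f_k+\eta_k-f(x_k)\ge\eta_k .$$

**Proposition 2.** *If $f$ is strongly convex with Lipschitz gradient, then*

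$$\frac{c\,\delta_k}{|s_k|+\sqrt{\delta_k}}\le\alpha_k\le C\big(|s_k|+\sqrt{\delta_k}\big), \tag{6}$$

$$\alpha_k\ge c\big(|s_k|+\sqrt{\delta_k}\big)\quad\text{if } s_k\le0. \tag{7}$$

*Proof.* The step $\alpha_k$ satisfies (4), also when it comes from Step 2. By convexity, $\beta\alpha_k^2+s_k\alpha_k\le\delta_k$, which gives the upper bound.

Let $L$ be the Lipschitz constant, let $K=\beta+L\Delta^2/2$, and let $\alpha^*$ be the positive root of $K\alpha^2+s_k\alpha=\delta_k$. Every $\alpha\in(0,\alpha^*]$ satisfies (4), so $\alpha_k\ge\tau\min\{1,\alpha^*\}$. If $s_k\le0$, then $\alpha^*\ge\max\{|s_k|/K,\sqrt{\delta_k/K}\}$. If $s_k>0$, then $\alpha^*\ge\delta_k/(s_k+\sqrt{K\delta_k})$. The lower bounds follow because $s_k$ and $\delta_k$ are bounded. □

### 2.1 The test functions

Fix $0<\lambda\le1/16$. For $q\in\{1,2\}$ define

$$f_q(x)=\tfrac12\|x\|^2-\lambda\,[x]_1\,h_q(\|x\|),\qquad h_1(t)=t,\quad h_2(t)=\sqrt{1+t^2}-1 . \tag{8}$$

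Note that $h_q(t)\ge ct^q$ on $[0,\Delta]$. Put $H(x)=h_q(\|x\|)$. Then $H=R-(q-1)$, where $R(x)=\sqrt{(q-1)^2+\|x\|^2}$. The function $H$ is even and convex, and for $x\ne0$ it satisfies $\nabla H=x/R$ and $\|\nabla^2H\|\le1/R$.

Thus $[x]_1H(x)$ is $C^1$, and its Hessian has norm at most 3 away from the origin. It follows that $f_q$ is $(1-3\lambda)$-strongly convex with $(1+3\lambda)$-Lipschitz gradient. Its minimizer is $0$, and $f_2$ is analytic. Moreover,

$$\tfrac14\|x\|^2\le f_q(x)\le\|x\|^2,\qquad g(x)=w(x)x-\lambda H(x)e,\qquad \|g(x)-x\|\le\tfrac18\|x\|, \tag{9}$$

where $w(x)$ is a scalar with $|w(x)-1|\le\lambda$.

Let $d\ne0$ and $S=R(x+d)+R(x-d)$. Then $S\ge2\|x\|$ and $H(x+d)-H(x-d)=4\langle x,d\rangle/S$. Therefore

$$\frac{f_q(x+d)-f_q(x-d)}2=\Big(1-\frac{2\lambda[x]_1}{S}\Big)\langle x,d\rangle-\lambda[d]_1\frac{H(d+x)+H(d-x)}2 .$$

The factor in parentheses lies in $[1-\lambda,1+\lambda]$, and the last fraction is at least $H(d)$ by convexity. So, whenever Step 3 is executed,

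$$[d_k]_1<0\ \Longrightarrow\ \lambda h_q(\rho)\,|[d_k]_1|\le2|\langle x_k,d_k\rangle|, \tag{10}$$

$$\lambda h_q(\rho)[u]_1>2\langle x_k,u\rangle_+\ \Longrightarrow\ d_k=\xi_k . \tag{11}$$

Near the minimizer, then, the algorithm prefers to increase the first coordinate, whichever side it is on.

## 3 Nonconvergence

In this section $f=f_q$. Define

$$r_k=[x_k]_1,\qquad a_k=\sqrt{\bar f_k+\eta_k}=\sqrt{f(x_k)+\delta_k},$$

and let $Z$ be the event $\{x_k\to0\}$. On $Z$ we have $a_k\to0$. We first show that a run in $Z$ must eventually approach the origin from the side $r_k>0$. We then show that it is pushed away on that side.

By (9), (6), (5) and the monotonicity of $\eta_k$,

$$\|x_k\|\le2a_k,\qquad c\,\delta_k/a_k\le\alpha_k\le Ca_k,\qquad a_j^2\le(j-k+1)a_k^2\quad(j\ge k). \tag{12}$$

Three facts hold whenever $a_k$ is below a suitable constant. First, Step 2 does not succeed, because $f\ge0$ and $a_k^2<\beta$. Second, by (11),

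$$\rho\ge\rho_1,\ [u]_1\ge\tfrac14\ \Longrightarrow\ d_k=\xi_k. \tag{13}$$

Third, if $[d_k]_1<0$, then (10) and $h_q(\rho)\ge c\rho^2$ give $[d_k]_1^2\le\rho|[d_k]_1|\le C\|x_k\|$. Hence

$$r_{k+1}\ge r_k-Ca_k^{3/2}. \tag{14}$$

For a constant $\gamma$ that we now fix, we call the index $k$ *aligned* if $r_k\ge\gamma a_k$.

**Proposition 3.** *There exist $\gamma\in(0,1/3]$, an integer $N\ge1$ and $\bar a>0$ such that, whenever $a_k\le\bar a$:*

*(a) if $k$ is not aligned, then $P_k(\alpha_k\ge ca_k\text{ and }r_{k+1}\ge r_k+ca_k)\ge c$;*

*(b) with conditional probability at least $c$, one of $k,\dots,k+N$ is aligned.*

*Proof.* Suppose first that $x_k\neq0$ makes an angle $\varphi\ge\pi/3$ with $e$. Write $x_k=\|x_k\|(e\cos\varphi+v\sin\varphi)$, with $v$ a unit vector orthogonal to $e$, and put

$$u^*=e\cos(\varphi-2\pi/3)+v\sin(\varphi-2\pi/3).$$

Then $[u^*]_1\ge1/2$ and $\langle x_k,u^*\rangle=-\|x_k\|/2$. For a constant $\epsilon_0\in(0,1/8]$, call the event $\{\rho\ge\rho_1,\ \|u-u^*\|\le\epsilon_0\}$ a *turn*. By (2), its probability is bounded below.

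In a turn, $d_k=\xi_k$ by (13), and $\langle g(x_k),u\rangle\le-\|x_k\|/4$ by (9). So (7) gives

$$\alpha_k\ge ca_k,\qquad x_{k+1}=x_k+tu\ \text{ with } t\ge ca_k, \tag{15}$$

where $c$ does not depend on $\epsilon_0$.

We prove (a) under the weaker hypothesis $r_k<a_k/3$, so that its constants do not depend on $\gamma$. If $\delta_k\ge a_k^2/2$, then $\alpha_k\ge ca_k$ by (12), and we use the event in (13). Otherwise $\|x_k\|^2\ge f(x_k)>a_k^2/2$. Then $r_k<\|x_k\|/2$, so $\varphi>\pi/3$, and we use a turn with $\epsilon_0=1/8$.

Now we prove (b). If $0\le r_k<a_k/3$, the event in (a) gives $r_{k+1}\ge ca_k\ge ca_{k+1}/\sqrt2$. Fix $\gamma\le1/3$ so small that $k+1$ is then aligned.

If $r_k<0$, then $\varphi>\pi/2$, and we consider a turn. By (15), $t\ge c\|x_k\|$. So the angle between $x_k$ and $x_k+tu^*$ lies in $[\theta_0,2\pi/3)$, for a constant $\theta_0\in(0,\pi/6]$ independent of $\epsilon_0$. Consequently, the angle between $x_k+tu^*$ and $e$ is at most $\varphi-\theta_0$.

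Since $\|x_k+tu^*\|\ge t\sqrt3/2$, replacing $u^*$ by $u$ changes this angle by at most $\arcsin(2\epsilon_0/\sqrt3)$. Choose $\epsilon_0$ so that this is at most $\theta_0/2$. Then at most $\lceil\pi/\theta_0\rceil$ consecutive turns make the first coordinate nonnegative.

Take $N=\lceil\pi/\theta_0\rceil+1$. By (12), $a_j$ remains small during these $N$ steps if $\bar a$ is small enough. □

**Proposition 4.** *Almost surely on $Z$, we have $r_k>0$ for all large $k$, and $a_k^{3/2}/r_k\to0$.*

*Proof.* Let $I$ be the set of nonaligned indices with $a_k\le\bar a$. We first prove that

$$E\sum_{k\in I}a_k^2<\infty . \tag{16}$$

Put $D_k=\Phi_k-\Phi_{k+M}+\sum_{j=k}^{k+M-1}\eta_j$. Then $\sum_kD_k\le M(\Phi_0+\eta)$ on every run. For $k\le j<k+M$ and $k\le i\le k+M$, the monotonicity of $\Phi$ gives $\bar f_j+\eta_j\le\bar f_k+D_k$ and $\bar f_i\ge\bar f_k-D_k$. By (5),

$$\beta\alpha_j^2\le2D_k+\bar f_i-f(x_{j+1}).$$

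There is an index $j^*\in[k,k+M-1]$ with $f(x_{j^*+1})=\bar f_{k+M}$. Taking $i=k+M$, we get $\beta\alpha_{j^*}^2\le2D_k$. For $k\le j<j^*$ we take $i=j+1$ and use (12):

$$\beta\alpha_j^2\le2D_k+\delta_{j+1}\le2D_k+Ca_k\alpha_{j+1}.$$

If $D_k\le a_k^2$, backward induction from $j^*$ yields $\alpha_k/a_k\le C(D_k/a_k^2)^{2^{-M}}$. In all cases, therefore, $\alpha_k\ge ca_k$ implies $D_k\ge c'a_k^2$ for a constant $c'>0$. By Proposition 3(a), $E_kD_k\ge ca_k^2$ for $k\in I$. This proves (16).

Let $B_k$ be the event that $k\in I$ and no index in $[k,k+a_k^{-1/10}]$ is aligned. For small $a_k$, (12) gives $a_j^2\le2a_k^{19/10}\le\bar a^2$ throughout this interval. Apply Proposition 3(b) at the times $k,k+N,k+2N,\dots$ to obtain

$$P_k(B_k)\le(1-c)^{\lfloor a_k^{-1/10}/N\rfloor}\,\mathbf 1_{k\in I}\le Ca_k^2\,\mathbf 1_{k\in I}.$$

The final bound is trivial when $a_k$ is not small. By (16) and the Borel–Cantelli lemma, almost surely only finitely many $B_k$ occur.

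Consider a run in $Z$ with this property. It has infinitely many aligned indices, and at these $a_k^{3/2}/r_k\le a_k^{1/2}/\gamma\to0$.

Let $k$ be large and not aligned, and let $i-1$ be the last aligned index before $k$. Then $i\to\infty$ as $k\to\infty$, and $k-i\le a_i^{-1/10}$. By (14) and $a_i\le\sqrt2\,a_{i-1}$, we have $r_i\ge\gamma a_i/2$. By (12), $a_j^{3/2}\le Ca_i^{57/40}$ for $i\le j\le k$. Summing (14), we find

$$r_k\ge\gamma a_i/2-Ca_i^{53/40}\ge\gamma a_i/4 .$$

Hence $r_k>0$ and $a_k^{3/2}/r_k\le Ca_i^{17/40}\to0$. □

Some selected directions do decrease $r_k$, and the slack may permit long steps along them. The next estimate shows that these steps are outweighed, except for a term due to very short directions. The use of negative powers as Lyapunov functions is standard in the study of transience, following Lamperti [11]. Let $p(t)=P(\|\xi_0\|\le t)$.

**Proposition 5.** *For every $\ell>0$ there exist $\kappa,c,C>0$ such that, whenever*

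$$a_k^{3/2}\le\kappa r_k, \tag{17}$$

*we have $r_{k+1}\ge r_k/2>0$ and*

$$E_k\,r_{k+1}^{-\ell}-r_k^{-\ell}\le r_k^{-\ell}\Big(C\,r_k^{2/q}\,p\big(Cr_k^{1/q}\big)-c\min\{1,\eta_k/r_k^2\}\Big). \tag{18}$$

*Proof.* We drop the index $k$ and put $X=r_{k+1}-r_k$. Since $r\le2a$, (17) implies $a\le4\kappa^2$, so $a$ is as small as we wish. By (14), $X\ge-C\kappa r\ge-r/2$ for small $\kappa$.

Suppose that $k$ is not aligned. By Proposition 3(a), $X\ge ca\ge cr$ with probability at least $c$. Together with $X\ge-C\kappa r$, this gives $E_kr_{k+1}^{-\ell}\le(1-c)r^{-\ell}$ for small $\kappa$, and (18) follows.

Suppose now that $k$ is aligned, so that $r$, $\|x\|$ and $a$ are comparable. Write $x=re+y$, with $y\perp e$, and put

$$G=\frac{\|y\|^3}{r^2}+\frac{\delta}{r}.$$

*Steps that increase $r$.* On the event in (13), we have $X\ge c\delta/r$ by (12).

If $y\neq0$, put $t=\gamma\|y\|/(8r)\le1/4$ and consider also the event

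$$\rho\ge\rho_1,\qquad t\le[u]_1\le2t,\qquad\langle y,u\rangle\le-\|y\|/2 .$$

By (2), its probability is at least $ct$. On this event $\langle x,u\rangle\le-\|y\|/4$, so $d=\xi$ by (11). Also $s\le-c\|y\|$, by the formula for $g$ in (9). By (7), $X\ge ct\|y\|$. The two events together show that

$$E_kX_+\ge cG. \tag{19}$$

*Steps that decrease $r$.* Choose $\rho_0=Cr^{1/q}$ so that $\lambda h_q(\rho)\ge4r$ for $\rho_0<\rho\le\Delta$. Define

$$\chi(\rho)=\min\Big\{1,\frac{4r}{\lambda h_q(\rho)}\Big\}.$$

If $\rho>\rho_0$ and $X<0$, then (10) gives $\lambda h_q(\rho)|[u]_1|\le2r|[u]_1|+2\|y\|$. Hence

$$|[u]_1|\le\chi(\rho)\|y\|/r .$$

For fixed $\rho$, the set of such $u$ has $\sigma$-measure at most $C\chi(\rho)\|y\|/r$. On this set $|s|\le C\|y\|$ by (9), and so $\alpha\le C(\|y\|+\sqrt\delta)$ by (6). The law of $\xi$ is at most $C\mu$, and $\mu$ is rotation invariant. Thus these directions contribute to $E_kX_-$ at most

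$$C(\|y\|+\sqrt\delta)\frac{\|y\|^2}{r^2}\int\chi(\|v\|)^2\,d\mu(v)\le CG\int\chi(\|v\|)^2\,d\mu(v).$$

Here we used $\|y\|^2\sqrt\delta\le\|y\|^3+\delta^{3/2}$ and $\sqrt\delta\le Cr$. By dominated convergence, the integral tends to zero with $r$.

If $\rho\le\rho_0$, then (6) gives

$$|X|\le C(r\rho_0+\sqrt\delta)\rho_0\le C(r\rho_0^2+\delta/r).$$

This case has probability $p(\rho_0)$, which also tends to zero with $r$. Altogether,

$$E_kX_-\le o(1)\,G+Cr\rho_0^2\,p(\rho_0), \tag{20}$$

where $o(1)$ is a deterministic function of $r$ that vanishes as $r\to0$.

Finally, $-r/2\le X\le Cr$, so the mean value theorem gives

$$(r+X)^{-\ell}-r^{-\ell}\le r^{-\ell-1}(CX_--cX_+).$$

For small $\kappa$, the bound (19) absorbs the first term of (20). Since $G\ge\eta_k/r$, we obtain (18). □

For $j\ge1$, let $S_j$ be the first index $k\ge j$ at which (17) fails. The events $\{S_j=\infty\}$ increase with $j$. By Proposition 4, for every $\kappa>0$,

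$$\lim_{j\to\infty}P(Z\cap\{S_j<\infty\})=0. \tag{21}$$

On $\{S_j>j\}$ we have $r_j\ge\eta_j^{3/4}/\kappa$, so $r_j^{-\ell}$ is bounded there by a constant $C_j$.

**Theorem 1.** *Assume that $\|\xi_0\|\ge\Delta_{min}>0$ almost surely. Apply Algorithm 1 to $f_1$ or $f_2$ from any $x_0\ne0$. Then, with probability 1,*

$$\lim_{k\to\infty}f(x_k)>\min f\qquad\text{and}\qquad\inf_k\|g(x_k)\|>0 .$$

*Proof.* Take $\ell=1$. Decrease $\kappa$ so that (17) implies $p(Cr_k^{1/q})=0$. On $\{S_j>j\}$, Proposition 5 shows that $1/r_{\min\{k,S_j\}}$, $k\ge j$, is a nonnegative supermartingale. It is therefore almost surely bounded, whereas on $Z\cap\{S_j=\infty\}$ it tends to infinity. So the latter event is null, and (21) gives $P(Z)=0$.

By Proposition 1 and (9), $\lim f(x_k)>0$ outside $Z$. Also, $x_k\neq0$ and $x_{k+1}=0$ would require $\xi_k$ to be parallel to $x_k$, which has probability zero. Thus almost surely no iterate vanishes, and the second assertion follows. □

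**Remark 1.** Theorem 1 does not contradict Theorem 2 of [4]. The vector $\xi_k$ is a descent direction with a fixed positive probability, but backtracking is performed only along $d_k$. That vector depends on $x_k$ through (3), and need not satisfy the hypotheses of that theorem.

**Remark 2.** The function is not tailored to the parameters. For any fixed $\lambda$, the same $f_2$ defeats all the choices of memory, forcing parameter, tolerances, backtracking rule and $\Delta_{min}$ allowed above.

## 4 Directions of arbitrarily small length

The obvious remedy is to admit short directions, for which (3) does reveal the sign of the slope. For example, directions uniform in a cube are used in [4, Section 2.1]. We now measure the cost of this remedy. Let

$$T_\varepsilon=\inf\{k:\|g(x_k)\|\le\varepsilon\}.$$

**Theorem 2.** *Assume that $p(t)\le Ct^\nu$ for some $\nu\ge0$ and all $t>0$. Apply Algorithm 1 to $f_q$ from any $x_0\ne0$, and put $m=(\nu+2)/q$.*

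*(a) For all $t>0$,*

$$\limsup_{\varepsilon\to0}P(T_\varepsilon\le t\varepsilon^{-m})\le Ct .$$

*In particular, $E\,T_\varepsilon\ge c\,\varepsilon^{-m}$ for all small $\varepsilon$.*

*(b) If $\eta_k\ge ck^{-b}$ for some $b>1$ and all $k\ge1$, then $P(T_\varepsilon\le\varepsilon^{-\omega})\to0$ as $\varepsilon\to0$, for every $0<\omega<(m+2)/b$.*

*Proof.* Fix $\ell\ge m$. The right side of (18) is at most

$$r_k^{-\ell}\big(Cr_k^m-c\min\{1,\eta_k/r_k^2\}\big).$$

Since $\eta_k\le\eta_0$, this can be positive only if $r_k^{m+2}\ge c\eta_k$. It is therefore at most $C\eta_k^{-(\ell-m)/(m+2)}$.

Let $K>j$ be an integer. On $\{S_j>j,\ T_\varepsilon>j\}$, stop the process $r_k^{-\ell}$ at $\min\{S_j,T_\varepsilon,K\}$. If $S_j=\infty$ and $j<T_\varepsilon\le K$, the stopped value is at least $(2\varepsilon)^{-\ell}$, by (9). Summing the expected increments and using Markov's inequality, we get

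$$P(S_j=\infty,\ j<T_\varepsilon\le K)\le(2\varepsilon)^\ell\Big(C_j+CK\eta_K^{-(\ell-m)/(m+2)}\Big), \tag{22}$$

where $C$ does not depend on $j$.

The rest of the event $\{T_\varepsilon\le K\}$ is contained in

$$\{T_\varepsilon\le j\}\ \cup\ \big(Z^c\cap\{T_\varepsilon<\infty\}\big)\ \cup\ \big(Z\cap\{S_j<\infty\}\big).$$

As in the proof of Theorem 1, almost surely no iterate vanishes, and $\inf_k\|g(x_k)\|>0$ on $Z^c$. So the probabilities of the first two events tend to zero with $\varepsilon$. That of the third tends to zero as $j\to\infty$, by (21).

For (a), take $\ell=m$ and $K=\lfloor t\varepsilon^{-m}\rfloor$. Let $\varepsilon\to0$, and then $j\to\infty$.

For (b), take $K=\lfloor\varepsilon^{-\omega}\rfloor$. The second term on the right of (22) is then at most a constant times $\varepsilon$ to the power

$$\ell-\omega-\frac{\omega b(\ell-m)}{m+2}.$$

This exponent is positive for large $\ell$, because $\omega b<m+2$. We conclude as in (a). □

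For a ball or a cube we may take $\nu=n$. The next theorem shows that, for $M=1$, our examples are then the worst possible.

**Theorem 3.** *Let $M=1$ and $\eta_k=O(k^{-b})$ with $b>1$. Assume that $\xi_0$ has a Lebesgue density bounded away from zero near the origin. Let $f$ be strongly convex with Lipschitz gradient. Take $q=1$, or take $q=2$ if $f$ is also $C^3$. Put $m=(n+2)/q$ and $\omega=\max\{m,(m+2)/b\}$. Then, for $k\ge1$, $t\ge1$ and $0<\varepsilon\le1$,*

$$E\,[f(x_k)-\min f]\le Ck^{-2/\omega},\qquad P(T_\varepsilon>t\varepsilon^{-\omega})\le Ct^{-2/\omega}.$$

*Proof.* Write $g_k=g(x_k)$. The iterates are bounded, so Taylor's formula gives

$$|f(x_k+\xi_k)-f(x_k-\xi_k)-2\langle g_k,\xi_k\rangle|\le C\rho^{q+1}.$$

If $g_k\neq0$, put $\rho_*=c\|g_k\|^{1/q}$ with $c$ small. The event

$$\rho_*/2\le\rho\le\rho_*,\qquad\langle g_k,u\rangle\le-\|g_k\|/2$$

has probability at least $c\rho_*^n$. On this event, either Step 2 succeeds or (3) forces $d_k=\xi_k$. In both cases $\alpha_k\ge c\rho_*\|g_k\|$, by (7) and the boundedness of $g_k$. Hence (5) gives

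$$E_kf(x_{k+1})\le f(x_k)+\eta_k-c\|g_k\|^{m+2}.$$

Put $v_k=E[f(x_k)-\min f]$. By strong convexity and Jensen's inequality,

$$v_{k+1}\le v_k+Ck^{-b}-c\,v_k^{1+m/2}.$$

Let $z=2/\omega$, and note that $z(1+m/2)\le\min\{b,z+1\}$. Fix $k_1$ with $(k_1/(k_1+1))^z\ge3/4$. We prove by induction that $v_k\le Ak^{-z}$ for $k\ge k_1$, if $A$ is large enough. The initial case is clear.

If $v_k\le Ak^{-z}/2$, then $v_{k+1}\le\frac34Ak^{-z}\le A(k+1)^{-z}$. If $Ak^{-z}/2<v_k\le Ak^{-z}$, then

$$v_{k+1}\le Ak^{-z}+Ck^{-b}-c(A/2)^{1+m/2}k^{-z(1+m/2)}\le Ak^{-z}-zAk^{-z-1}\le A(k+1)^{-z}.$$

This proves the first bound. The second follows from $\|g_k\|^2\le C(f(x_k)-\min f)$ and Markov's inequality at $k=\lfloor t\varepsilon^{-\omega}\rfloor$. □

**Corollary 1.** *Let $M=1$, and let the directions be uniform in a ball or a cube centered at the origin. Apply Algorithm 1 to $f_q$ from $x_0\neq0$, and put $m=(n+2)/q$.*

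*If $\eta_k=O(k^{-1-2/m})$, then $\varepsilon^mT_\varepsilon$ and its reciprocal are bounded in probability as $\varepsilon\to0$. If $\eta_k$ is of exact order $k^{-b}$, with $b>1$, then*

$$\frac{\log T_\varepsilon}{\log(1/\varepsilon)}\longrightarrow\max\Big\{m,\frac{m+2}{b}\Big\}\quad\text{in probability.}$$

*Proof.* Combine Theorem 2, with $\nu=n$, and Theorem 3. □

### 4.1 Discussion

How does the method compare with pure random search? A uniform point in a fixed box around the minimizer of $f_q$ has gradient norm at most $\varepsilon$ with probability of order $\varepsilon^n$. So pure random search needs about $\varepsilon^{-n}$ samples. On $f_1$, with directions uniform in a cube, the iterates of Algorithm 1 are slower by a factor of order at least $\varepsilon^{-2}$, for every $M$. The proofs show the origin of the two factors. A direction short enough to give a reliable sign appears once in about $\varepsilon^{-n}$ draws. The forcing term, which is not scaled by $\|d\|^2$, then limits the relative progress to about $\varepsilon^2$.

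Would another distribution of the lengths restore linear convergence? Not among the laws considered here. The value $\nu=0$ is always allowed in Theorem 2, and it gives the lower bound $\varepsilon^{-2}$ on $f_1$.

How can the method be repaired? It suffices to ignore the comparison and set $d_k=\xi_k$ at Step 3. Proposition 2 does not use (3), so it remains valid. In the proof of Theorem 3 we may then use the event $\{\rho\ge\rho_1,\ \langle g_k,u\rangle\le-\|g_k\|/2\}$, which gives $v_{k+1}\le(1-c)v_k+\eta_k$. With $M=1$ and $\eta_k=1.1^{-k}$, the expected number of iterations falls to $O(\log(1/\varepsilon))$.

## 5 Convergence for almost every function

The functions (8) are symmetric about an axis. We now show that failure always requires an exact symmetry of some kind. By our assumptions, the support of $\xi_0$ contains a sphere $\{\|d\|=\bar\rho\}$ with $\bar\rho>0$. Fix such a radius.

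**Proposition 6.** *Let $f$ be $C^1$ and coercive. With probability 1, every limit point $x$ of the iterates with $g(x)\ne0$ satisfies*

$$f(x+d)=f(x-d)\quad\text{for all } d\perp g(x)\text{ with }\|d\|=\bar\rho. \tag{23}$$

*Proof.* Call $x$ *free* if there is $d$ with $\|d\|=\bar\rho$, $\langle g(x),d\rangle<0$ and $f(x+d)<f(x-d)$. For such a pair, continuity gives neighborhoods $U$ of $x$ and $V$ of $d$, and $\bar\alpha\in(0,1]$, such that

$$f(x'+d')<f(x'-d'),\qquad f(x'+\alpha d')\le f(x')-\beta\alpha^2$$

for all $x'\in U$, $d'\in V$ and $0<\alpha\le\bar\alpha$. So $x_k\in U$ and $\xi_k\in V$ imply $\alpha_k\ge\tau\bar\alpha$.

By Proposition 1, this happens only finitely often. Since $P(\xi_0\in V)>0$, the conditional Borel–Cantelli lemma shows that $U$ is almost surely visited only finitely often. Countably many such neighborhoods cover the free points. Hence almost surely no limit point is free.

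If $x$ is not free and $g(x)\ne0$, then $f(x+d)\ge f(x-d)$ on the open hemisphere $\langle g(x),d\rangle<0$. By continuity this also holds on its boundary. Applying it there to $d$ and $-d$ gives (23). □

We understand "almost every" in the sense of prevalence, due to Hunt, Sauer and Yorke [10]. The proof below is a standard transversality argument. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $6n$.

**Theorem 4.** *Let $n\ge3$, let $f$ be $C^1$ and coercive, and fix the law of the directions. For Lebesgue almost every $Q\in\mathcal P$, the function $f_Q(x)=f(x)+Q(x)\exp(-\|x\|^2)$ has the following property. For every initial point and all parameters allowed in Section 2, Algorithm 1 applied to $f_Q$ gives $\nabla f_Q(x_k)\to0$ with probability 1.*

*Proof.* The triples $(x,v,v')$ with $x\in\mathbb R^n$ and $v,v'$ orthonormal form a manifold of dimension $3n-3$. Put $J=3n-2$ and

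$$d^{(i)}=\bar\rho\big(v\cos(i\pi/J)+v'\sin(i\pi/J)\big),\qquad i=1,\dots,J.$$

Consider the $C^1$ map

$$(x,v,v',Q)\longmapsto\big(f_Q(x+d^{(i)})-f_Q(x-d^{(i)})\big)_{i=1}^J .$$

The $2J$ points $x\pm d^{(i)}$ are distinct and $2J-1\le6n$. So polynomials in $\mathcal P$ interpolate arbitrary values at these points, and the map is a submersion. Its zero set is a $C^1$ manifold of dimension $\dim\mathcal P-1$, whose projection onto $\mathcal P$ has measure zero.

Take $Q$ outside this projection. Since $n\ge3$, the orthogonal complement of any nonzero vector contains an orthonormal pair. Hence no nonstationary point of $f_Q$ satisfies (23). The function $f_Q$ is coercive, so the iterates are bounded, and Proposition 6 completes the proof. □

Thus the method typically reaches exact stationarity even if all its comparisons are made at one fixed distance. In the plane, however, (23) is a single equation, and the conclusion fails.

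**Proposition 7.** *Let $n=2$, $M=1$ and $\|\xi_k\|=1$. Let $f=f_2+\phi$, where $\phi$ is $C^2$ and is uniformly small enough together with its first two derivatives. There exist a nonempty open set of initial points and $\bar\eta>0$ such that $\inf_k\|g(x_k)\|>0$ on every run that starts in this set with $\eta\le\bar\eta$.*

*Proof.* The function $f$ is strongly convex, and its minimizer $x_*$ is close to $0$. Let $u_\theta=(\cos\theta,\sin\theta)$. For $x$ near $x_*$, the function $\theta\mapsto f(x+u_\theta)-f(x-u_\theta)$ is $C^1$-close to $-2\lambda h_2(1)\cos\theta$. It therefore has exactly two zeros, which are simple and antipodal. By the implicit function theorem, there is a $C^2$ unit vector field $v$ near $x_*$ such that (3) is equivalent to $\langle v(x_k),d_k\rangle\ge0$.

Apply the flow-box theorem to the field obtained by rotating $v$ through a right angle. We get a $C^2$ function $W$ near $x_*$ such that $W(x_*)=0$ and $\nabla W$ is a positive multiple of $v$.

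If $f(x_0)-f(x_*)+\eta$ is small, the iterates stay in a compact convex sublevel set on which $W$ is defined, and Step 2 never succeeds. Then $W(x_{k+1})\ge W(x_k)-C\alpha_k^2$. Summing and using (5), we obtain

$$W(x_k)\ge W(x_0)-C\big(f(x_0)-f(x_*)+\eta\big),$$

where $C$ is now independent of $x_0$ and of the tolerances.

At $x_0=x_*+tv(x_*)$, the right side is at least $ct-C(t^2+\eta)$. Fix a small $t>0$, and then a small $\bar\eta$. The right side is then positive for all initial points in a neighborhood of this one. Since $W(x_*)=0$, the iterates stay away from $x_*$. □

The lower bounds of Theorem 2 hold for every memory, but we have matched them only for $M=1$. The exact exponent for $M>1$, which may depend on the backtracking rule, is left open.
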